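# Weight-space symmetry forces superexponentially many inequivalent permutation saddles in networks with weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with $d-1$ hidden layers of $n$ neurons has up to $N=(n!)^{d-1}$ permuted copies of each global minimum. Brea, Simsek, Illing and Gerstner showed that $K^{\text{th}}$-order permutation points outnumber these copies by a factor of order $n^K$. Their bound, and the exact formula that later replaced it, count copies of a critical point whose existence is assumed, and give $N^{1+o(1)}$ points. We show that symmetry also forces many critical points that are not copies of one another. Consider the squared loss with small weight decay, $d\ge3$, input and output dimensions at least $n$, and tanh, logistic or SiLU neurons. For almost every sufficiently large data set, there are at least $N^{5/4-o(1)}$ permutation saddles of each fixed order. For tanh the exponent is $3/2$. A separate, global argument gives the same exponents for the total number of critical points of tanh networks with one narrow hidden layer and weak decay on the output weights.

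## 1 Introduction

Relabelling the neurons of a hidden layer does not change the loss of a neural network. Brea et al. [1] asked how many critical points this symmetry generates. They studied *permutation points*, at which a layer of $n$ neurons has only $n-K$ different parameter vectors. Their Proposition 1 bounds the ratio of the number of these points to the number $N$ of equivalent global minima from below by
$$2^{-K}\binom{n-K}{K}\sim c_Kn^K .$$
Şimşek et al. [2] found the exact count behind this bound. One critical point of the smaller network has $(n-K)!\,S(n,n-K)$ embeddings, where $S$ is a Stirling number of the second kind. Even after summing over all $K$, the ratio is at most $(\ln2)^{-n}$ per layer.

Since this formula is exact, a larger bound has to come from critical points that are *inequivalent*. We find such points by using the homology of the permutation group, and not only its order. Our contributions are:

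(i) A construction of permutation points in deep networks with weight decay that assumes no critical point of a smaller network.

(ii) A lower bound of $2^{-K}\big((n-K)/45\big)^{(n-K)/4}$ per layer for the above ratio, for generic data, large $n$ and $K\le n/2$. The factors of different layers multiply (Theorem 1).

(iii) For one narrow hidden layer, a proof that $K^{\text{th}}$-order permutation points below the loss of the constant predictor have at least $Kn$ negative Hessian eigenvalues. This again yields a superexponential count (Theorem 2).

## 2 Related Work

**Copies of a given critical point.** Fukumizu and Amari [3] showed that duplicating a neuron preserves criticality. The resulting embeddings were counted in [1, 2] and developed further in [4]. Fukumizu et al. [5] computed the Hessian at a duplicated neuron and observed that several outputs create descent directions. Section 4.4 starts from their formula. Minima and saddles on these plateaus are studied further in [6].

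**Inequivalent critical points.** In linear networks, critical manifolds are indexed by subsets of singular values, without [7] and with [8] weight decay. The manifolds of Section 4.1 are of this type. For nonlinear networks, large families of critical points are known in a spin-glass approximation [9], for specially designed data [10], and for orthonormal teachers with Gaussian inputs [11, 12].

**Topological methods.** Liu [13] uses equivariant degree to detect critical points with prescribed symmetry. Morse theory on the orthogonal group modulo signed permutations was used to count Auerbach bases in [14, 15], and we apply the same idea to hidden layers. The homology we need is classical [16–18]. Our genericity lemmas use a dimension count of Sontag [19], and related rank results for sigmoidal networks appear in [20, 21].

Our bounds concern the actual loss of a nonlinear network and need no symmetry in the data. We know of no earlier bound of this kind that exceeds $N^{1+o(1)}$.

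## 3 Preliminaries

A network with widths $n_0,\dots,n_d$ and parameters $\theta\in\Theta$ computes
$$z^{(1)}=W^{(1)}x+b^{(1)},\qquad z^{(k+1)}=W^{(k+1)}g(z^{(k)})+b^{(k+1)},\qquad f(x;\theta)=z^{(d)}.$$
Write $\langle\cdot\rangle$ for the average over $T$ samples $(x^\mu,y^\mu)$, and $\bar y=\langle y\rangle$. The loss is
$$L(\theta)=\tfrac12\big\langle\|f(x;\theta)-y\|^2\big\rangle+\tfrac\lambda2\|\theta\|^2,$$
where the penalty omits the output bias $b^{(d)}$. The constant predictor has loss $L_0=\frac12\langle\|y-\bar y\|^2\rangle$. "Almost every" refers to Lebesgue measure.

We say that $g$ is of *logistic type* if $g'(0)\ne0$ and
$$g(z)=p_0(z)+\frac{p_1(z)}{1+e^{-cz}}$$
for real polynomials $p_0,p_1$ with $p_1\neq0$, and some real $c\ne0$. Examples are tanh, the logistic function and SiLU.

**Symmetries.** We treat two choices of group at once.

- For any $g$, let $G_n$ be the group of permutations of $n$ neurons, and set $\nu=4$.
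- For odd $g$, we may instead let $G_n$ be the group of signed permutations, and set $\nu=2$.

The loss is invariant under $G=\prod_{k=1}^{d-1}G_{n_k}$. We put $N=|G|$ and call points in the same $G$-orbit *equivalent*.

The parameter vector of a neuron consists of its input weights and its bias. A critical point is a *permutation point of order $K$ at layer $k$* if that layer has exactly $n_k-K$ different parameter vectors. For $\nu=2$ we count nonzero vectors up to sign. At a critical point, weight decay forces neurons with equal parameter vectors to have equal output weights, as required in [1]. As in [2], the underlying smaller network need not be at a minimum. The *index* of a critical point is the number of negative eigenvalues of its Hessian.

**Morse inequalities.** Let $P_X(t)=\sum_jt^j\dim H_j(X;\mathbb F_2)$. For a finite group $H$, let $P_H$ be the series of its classifying space $BH=EH/H$. We use the following standard result [22, 23].

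Let $X$ be a compact sublevel set, at a regular value, of a smooth function invariant under a finite group $G$. If all critical points in $X$ are nondegenerate, then, coefficient by coefficient,
$$\sum_{\text{critical orbits }Gp\subset X}t^{\operatorname{index}(p)}P_{G_p}(t)\ \ge\ P_{EG\times_GX}(t),\tag{1}$$
where $G_p$ is the stabilizer of $p$. If the action is free, the right side equals $P_{X/G}$. If $X$ contains a fixed point, the right side is at least $P_G$, because $EG\times_GX\to BG$ has a section.

## 4 Main results

### 4.1 A method to construct permutation points

Let $d\ge3$ and $r\le\min(n_0,\dots,n_d)$. We first merge neurons and then rescale.

**Merging.** Divide each hidden layer into $r$ blocks whose sizes differ by at most one. Let $H\subset G$ be the group of permutations within blocks, and $\Theta_r$ its fixed subspace. At a point of $\Theta_r$ the gradient of $L$ is fixed by $H$. Hence critical points of $L|_{\Theta_r}$ are critical points of $L$.

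Let the columns of $E_k\in\mathbb R^{n_k\times r}$ be the normalized indicator vectors of the blocks, and put $E_0=I$, $E_d=I$. With $\varepsilon=\lambda^{1/(d-2)}$, we parametrize $\Theta_r$ by $b^{(d)}$ and
$$W^{(k)}=\varepsilon E_kV_kE_{k-1}^\top,\qquad b^{(k)}=\varepsilon E_k\beta_k\quad(k<d).$$

Let $\Gamma_k\subset G_r$ be the subgroup that preserves block sizes. It has the form $G_a\times G_{r-a}$. The group $\Gamma=\prod_k\Gamma_k$ preserves $L|_{\Theta_r}$. It acts by $V_k\mapsto\gamma_kV_k\gamma_{k-1}^\top$ and $\beta_k\mapsto\gamma_k\beta_k$, where $\gamma_0=I$ and $\gamma_d=I$.

Call a point of $\Theta_r$ *full-rank* if every $V_k$ has rank $r$. In each hidden layer the weight vectors of the $r$ blocks are then linearly independent, so the layer has exactly $r$ different parameter vectors. An element of $G$ that maps one full-rank point to another must map blocks onto blocks, with one sign per block. Thus two full-rank points are equivalent only if they are related by $\Gamma$. Moreover, $\Gamma$ acts freely on full-rank points, so their stabilizer in $G$ is $H$.

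**Rescaling.** Integrating the input Jacobian of $f$ from $0$ to $x$ gives
$$f(x;\theta)-f(0;\theta)=\varepsilon^d\varphi(\varepsilon,V,\beta;x),$$
where $\varphi$ is smooth, also at $\varepsilon=0$. There it equals $g'(0)^{d-1}V_d\cdots V_1x$.

The loss is a strictly convex quadratic in $b^{(d)}$. Minimizing over $b^{(d)}$ therefore preserves critical points, their indices and their nondegeneracy. The result is $L_0+\varepsilon^dF_\varepsilon$, where
$$F_\varepsilon=-\langle(y-\bar y)\cdot\varphi\rangle+\tfrac{\varepsilon^d}2\big\langle\|\varphi-\langle\varphi\rangle\|^2\big\rangle+\tfrac12\|V\|^2+\tfrac12\|\beta\|^2 .$$
This is a smooth family of $\Gamma$-invariant functions, with
$$F_0=-\operatorname{tr}(\Sigma^\top V_d\cdots V_1)+\tfrac12\|V\|^2+\tfrac12\|\beta\|^2,\qquad \Sigma=g'(0)^{d-1}\langle(y-\bar y)x^\top\rangle .$$
The limit $F_0$ is invariant under the larger group $O(r)^{d-1}$.

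Put $q=\min(n_0,n_d)$, and suppose that the singular values $\sigma_1,\dots,\sigma_q$ of $\Sigma$ are positive and distinct. Choose $J\subset\{1,\dots,q\}$ with $|J|=r$. Let $U_J$ and $R_J$ contain the corresponding left and right singular vectors. Set $s_j=\sigma_j^{-1/(d-2)}$ and $S=\operatorname{diag}(s_j)_{j\in J}$. Define $M_J$ as the set of points with $\beta=0$ and
$$V_1=O_1SR_J^\top,\qquad V_k=O_kSO_{k-1}^\top\quad(1<k<d),\qquad V_d=U_JSO_{d-1}^\top,$$
where $O_1,\dots,O_{d-1}\in O(r)$. The sets $M_J$ are pairwise disjoint copies of $O(r)^{d-1}$. They consist of full-rank points, and $\Gamma$ acts on them by left multiplication.

### 4.2 Characterization of the critical manifolds

**Proposition 1.**

(i) Every point of $M_J$ is critical for $F_0$, with index at least $r$. The kernel of the Hessian is the tangent space of $M_J$.

(ii) For small $\varepsilon$ there is a manifold $M_J^\varepsilon$ close to $M_J$, and $\Gamma$-equivariantly diffeomorphic to it, with the following property. Every critical point of $F_\varepsilon|_{M_J^\varepsilon}$ is a full-rank critical point of $F_\varepsilon$ of index at least $r$. It is nondegenerate for the restriction if it is nondegenerate for $F_\varepsilon$.

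**Proof.** (i) The equations $V_k=(V_d\cdots V_{k+1})^\top\Sigma\,(V_{k-1}\cdots V_1)^\top$ for a critical point reduce to $s_j=\sigma_js_j^{d-1}$, which holds.

By invariance, it suffices to compute the Hessian at $O_k=I$. In the variables $\beta$ it is the identity. Use singular vectors as bases of the input and output spaces, label the hidden coordinates by $J$, and put $s_j=0$ for $j\notin J$. The quadratic part of $F_0(V+X)$ is
$$\tfrac12\sum_k\|X_k\|^2-\sum_{k<l}\ \sum_{i\in J}\ \sum_{j\le q}\sigma_j\,s_j^{\,d-l+k-1}s_i^{\,l-k-1}(X_l)_{ji}(X_k)_{ij},$$
where $0^0=1$. It splits into three kinds of blocks.

- For $i=j\in J$, the $d$ entries $(X_k)_{ii}$ have Hessian $2I-\mathbf 1\mathbf 1^\top$. Its eigenvalues are $2$ and $2-d<0$. These blocks give $r$ negative eigenvalues and no kernel.

- For $i\in J$ and $j\notin J$, the entries $\xi=(X_1)_{ij}$ and $\eta=(X_d)_{ji}$ contribute $\frac12(\xi^2+\eta^2)-(\sigma_j/\sigma_i)\xi\eta$. This is nondegenerate since $\sigma_j\neq\sigma_i$. Entries with $j>q$ contribute only their squares.

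- For a pair $\{i,j\}\subset J$, put $\xi_k=(X_k)_{ij}$ and $\eta_k=(X_k)_{ji}$. The contribution is $\frac12\|\xi\|^2+\frac12\|\eta\|^2-\eta^\top A\xi$ for a $d\times d$ matrix $A$, so its kernel is isomorphic to $\ker(I-A^\top A)$. The first column of $A$ is $(0,1,s_i/s_j,\dots,(s_i/s_j)^{d-2})^\top$. Its norm exceeds one because $d\ge3$. Hence $A^\top A\ne I$, and the kernel has dimension at most $d-1$.

The whole kernel thus has dimension at most $(d-1)\binom r2=\dim M_J$. It contains the tangent space, so the two are equal.

(ii) This is the usual Lyapunov–Schmidt reduction. Take a thin $\Gamma$-invariant tube around the compact manifold $M_J$, consisting of full-rank points. By (i) and the implicit function theorem, for small $\varepsilon$ the restriction of $F_\varepsilon$ to each normal disc has exactly one critical point. It depends smoothly on the base point and, by uniqueness, equivariantly. These points form $M_J^\varepsilon$.

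Along $M_J^\varepsilon$ the derivative of $F_\varepsilon$ in the disc directions vanishes. A critical point of the restriction is therefore critical for $F_\varepsilon$. The Hessian there is the direct sum of the Hessians on $M_J^\varepsilon$ and on the disc. By (i) and continuity, the latter is nondegenerate with index at least $r$. (q.e.d.)

### 4.3 Counting permutation points in deep networks

Define
$$B(r)=(r/45)^{r/4}\quad\text{if }\nu=4,\qquad B(r)=(r/8)^{r/2}\quad\text{if }\nu=2 .$$

**Theorem 1.** There is an absolute constant $r_0$ with the following property. Let $d\ge3$, let $g$ be of logistic type, let $T\ge2\dim\Theta$, and let $r_0\le r\le\min(n_0,\dots,n_d)$. Put $K_k=n_k-r$ and $q=\min(n_0,n_d)$. For almost every data set there is $\lambda_0>0$ such that, for almost every $\lambda\in(0,\lambda_0)$:

(i) There are at least $\binom qrB(r)^{d-1}$ pairwise inequivalent saddles that are permutation points of order $K_k$ at each hidden layer $k$.

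(ii) If $K_k\le n_k/2$ for all hidden layers, the ratio of the number of such saddles to $N$ is at least
$$\binom qr\prod_{k=1}^{d-1}\frac{B(r)}{2^{K_k}} .$$

Taking $K_k=K$ in one layer and $K_k=0$ in the others gives the type of point counted in [1]. For equal hidden widths $n\le q$ and any $K\le n/2$, the number of saddles with permutation order $K$ in every hidden layer is at least
$$N^{\,1+\frac1\nu\left(1-\frac Kn\right)-o(1)}\qquad(n\to\infty).$$

The proof uses two lemmas, which are proved in Appendices A and B.

**Lemma 1.** Let $\Gamma'=G_a\times G_{r-a}\subset O(r)$ with $0\le a\le r$, and let $m=\lfloor a/\nu\rfloor+\lfloor(r-a)/\nu\rfloor$.

(i) For every $\delta>0$,
$$P_{\Gamma'}(e^{-\delta})\ge\frac1{m!}\left(\frac{e^{-3\delta}}{(2\nu-2)\delta^2}\right)^m .$$

(ii) For $r\ge r_0$, the sum of the mod 2 Betti numbers of $O(r)/\Gamma'$ is at least $B(r)$.

**Lemma 2.** Let $g$ be of logistic type and $T\ge2\dim\Theta$. For almost every data set, the singular values of $\Sigma$ are positive and distinct. Moreover, for almost every $\lambda>0$, all full-rank critical points of $L|_{\Theta_r}$ are nondegenerate.

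**Proof of Theorem 1.** Choose $\lambda_0$ so small that Proposition 1(ii) applies to every $J$, with disjoint tubes. By Lemma 2, $F_\varepsilon|_{M_J^\varepsilon}$ is a $\Gamma$-invariant Morse function. The action is free, and the quotient is diffeomorphic to $\prod_kO(r)/\Gamma_k$. By (1), the Künneth formula and Lemma 1(ii), there are at least $B(r)^{d-1}$ critical $\Gamma$-orbits for each $J$.

By Proposition 1 and Section 4.1, these are saddles of $L$ with exactly $r$ different parameter vectors per hidden layer, and different $\Gamma$-orbits are inequivalent. Summing over $J$ proves (i).

In (ii), layer $k$ has $K_k$ blocks of size two, and all its other blocks have size one. Each $G$-orbit therefore contains $N/|H|=N\prod_k2^{-K_k}$ points. (q.e.d.)

### 4.4 Counting critical points with one hidden layer

For $d=2$ the rescaling is not available, and we use the whole landscape instead. Write $n=n_1$, $\tilde x=(x,1)$ and $f(x)=\sum_{i=1}^na_i\,g(w_i\cdot\tilde x)+b$. We give the two layers their own decay rates:
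$$L=\tfrac12\langle\|f(x)-y\|^2\rangle+\tfrac\kappa2\sum_i\|w_i\|^2+\tfrac\lambda2\sum_i\|a_i\|^2 .$$
Let $L_*\le L_0$ be the minimum of $L$ over the points fixed by $G$. For $\nu=4$, this is the best loss with all neurons merged.

**Theorem 2.** Let $g=\tanh$, $n\ge2$, $\min(n_0,n_2)\ge3n$, $T\ge n(n_0+2)^2$ and $\kappa>0$. For almost every data set there is $\lambda_0>0$ such that, for almost every $\lambda\in(0,\lambda_0)$:

(i) Every permutation point of order $K$ with loss at most $L_0$ has index at least $Kn$.

(ii) For an absolute constant $c>0$, the number of critical points with loss at most $L_*$ is at least
$$N\left(\frac{cn}{\ln^2n}\right)^{\lfloor n/\nu\rfloor}=N^{1+1/\nu-o(1)} .$$

The required genericity is proved in Appendix C.

**Lemma 3.** Under these assumptions, almost every data set has the following properties.

(i) The matrix $\Sigma(w)=\langle g'(w\cdot\tilde x)(y-\bar y)\tilde x^\top\rangle$ has rank at least $2n$ for every $w$.

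(ii) For almost every $\lambda>0$, all critical points of $L$ are nondegenerate.

**Proof of Theorem 2.** (i) Let $\rho=f(x)-y$ be the residual at the given point. Consider perturbations that sum to zero within each class of equal neurons. For $\nu=2$, first flip signs to make the neurons of each class equal, and also allow arbitrary perturbations of the zero neurons.

These perturbations leave $f$ unchanged to first order. On them, the Hessian is a direct sum of $K$ quadratic forms, each belonging to some neuron $(a,w)$ (compare [5]):
$$Q(\alpha,\omega)=\lambda\|\alpha\|^2+\kappa\|\omega\|^2+2\big\langle(\rho\cdot\alpha)\,g'(w\cdot\tilde x)\,\omega\cdot\tilde x\big\rangle+\big\langle(\rho\cdot a)\,g''(w\cdot\tilde x)(\omega\cdot\tilde x)^2\big\rangle.\tag{2}$$

The bound $L\le L_0$ gives $\|w\|^2\le2L_0/\kappa$, $\|a\|^2\le2L_0/\lambda$ and $\langle\|\rho\|^2\rangle\le2L_0$. So the last term of (2) is at most $C\lambda^{-1/2}\|\omega\|^2$, where $C$ depends only on the data. By Lemma 3(i) and compactness, the $2n$-th singular value of $\Sigma(w)$ is at least some $\sigma_*>0$ that depends only on the data and $\kappa$.

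Within the span of the top $2n$ right singular vectors, impose the $n$ conditions $a_i\cdot\Sigma(w)\omega=0$. This leaves a space of dimension at least $n$. For $\omega$ in this space, put $\alpha=\Sigma(w)\omega/\lambda$. Criticality in $b$ gives $\langle\rho\rangle=0$, and $\alpha$ is orthogonal to all $a_i$. Hence $\rho\cdot\alpha=-(y-\bar y)\cdot\alpha$, and
$$Q(\alpha,\omega)\le\big(-\sigma_*^2/\lambda+\kappa+C\lambda^{-1/2}\big)\|\omega\|^2 .$$
The bracket is negative for small $\lambda$. Thus each of the $K$ forms has at least $n$ negative eigenvalues.

(ii) The loss has compact sublevel sets, and by Lemma 3(ii) each contains finitely many critical points. Apply (1) at a level just above $L_*$. This sublevel set contains a fixed point, so
$$\sum_{\text{critical orbits }Gp,\ L(p)\le L_*}t^{\operatorname{index}(p)}P_{G_p}(t)\ge P_G(t)\qquad(0<t<1).\tag{3}$$

Let $p$ have order $K$. Its stabilizer is a product of symmetric groups $S_{m_j}$ and, for $\nu=2$, the signed permutation group of the $m_0$ zero neurons. Setting $m_0=0$ for $\nu=4$, we have $K=m_0+\sum_{j\ge1}(m_j-1)$. Hence $|G_p|\le(2n)^K$, and a Sylow 2-subgroup of $G_p$ has order $2^v$ with $v\le2K$.

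Mod 2 cohomology injects into that of a Sylow 2-subgroup. The series of a group of order $2^v$ is at most $(1-t)^{-v}$, by induction using the spectral sequence of a central extension by $\mathbb Z/2$. Therefore $P_{G_p}(t)\le(1-t)^{-2K}$.

Take $t=e^{-\delta}$ with $\delta=4\ln n/n$. Then $t^n=n^{-4}$ and $1-t\ge\delta/(1+\delta)\ge1/n$. By (i), the term of $p$ in (3) is at most
$$\big(t^n(1-t)^{-2}\big)^K\le n^{-2K}\le1/|G_p| .$$
The sum of $1/|G_p|$ over the orbits is the number of critical points divided by $N$. Finally, Lemma 1(i) with $a=r=n$, together with $m!\le n^m$, gives $P_G(t)\ge(cn/\ln^2n)^{\lfloor n/\nu\rfloor}$. (q.e.d.)

## 5 Discussion

For fixed $K$, the factor by which permutation points outnumber equivalent minima was known to be at least polynomial in the width. In the setting of Theorem 1 it is at least $N^{1/4-o(1)}$, and $N^{1/2-o(1)}$ for tanh. The special form of the activation is needed only for genericity. The same proof applies to any smooth $g$ with $g'(0)\ne0$, provided that $\Sigma$ has distinct positive singular values and the full-rank critical points are nondegenerate.

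The gain has a price. The count of [1] applies to any loss once a critical point of the smaller network is given. We use the squared loss, positive weight decay, and wide input and output layers, and our bounds are useful only at large width.

The saddles of Theorem 1 have weights of order $\lambda^{1/(d-2)}$, so they approach the constant predictor as $\lambda\to0$. The critical points of Theorem 2 with $\nu=4$, in contrast, have loss at most that of the best fully merged network. We do not know whether deep networks have equally many saddles at low loss, or whether the exponents $5/4$ and $3/2$ are optimal.

## A Proof of Lemma 1

We use the following theorem ([16] for a point, [17, Chapter I] in general; see also [18]). For a connected CW complex $Z$ of finite type, $\bigoplus_nH_*(ES_n\times_{S_n}Z^n;\mathbb F_2)$ is a polynomial algebra in which the weight $n$ is additive. Its generators are the classes
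$$Q_{i_1}\cdots Q_{i_l}(\zeta),\qquad l\ge0,\quad 1\le i_1\le\dots\le i_l,$$
where $\zeta$ runs over a homogeneous basis of $H_*(Z;\mathbb F_2)$. Such a class has weight $2^l$ and degree $i_1+2i_2+\dots+2^{l-1}i_l+2^l\deg\zeta$. The summand of weight $n$ is the homology of $G_n$ if we take $Z$ to be a point for $\nu=4$, and $\mathbb{RP}^\infty$ for $\nu=2$.

(i) The generators of weight $\nu$ have degree series
$$h(t)=\frac{t^3}{(1-t^2)(1-t^3)}\quad(\nu=4),\qquad h(t)=\frac t{(1-t)(1-t^2)}\quad(\nu=2).$$
In both cases $h(e^{-\delta})\ge e^{-3\delta}/((2\nu-2)\delta^2)$.

Multiply $m_1=\lfloor a/\nu\rfloor$ such generators, and fill up to weight $a$ with the generator of weight one and degree zero. Each monomial arises from at most $m_1!$ ordered choices, so $P_{G_a}(t)\ge h(t)^{m_1}/m_1!$. The same holds for $G_{r-a}$ with $m_2=m-m_1$. The Künneth formula and $m_1!\,m_2!\le m!$ give the claim.

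(ii) There is a fibre bundle $B\Gamma'\to BO(r)$ with fibre $O(r)/\Gamma'$. The Schubert cells of $BO(r)$ have dimension series $\prod_{i=1}^r(1-t^i)^{-1}$. Filtering the total space by the skeleta of the base gives
$$P_{\Gamma'}(t)\le P_{O(r)/\Gamma'}(t)\prod_{i=1}^r(1-t^i)^{-1}.$$
For $t=e^{-\delta}$, the logarithm of the product is at most $\sum_{j\ge1}\frac1{j(e^{j\delta}-1)}\le\frac{\pi^2}{6\delta}$. Hence the sum of the Betti numbers is at least $e^{-\pi^2/(6\delta)}P_{\Gamma'}(e^{-\delta})$.

Choose $\delta=\nu\pi^2/(12r)$. Since $r/\nu-2<m\le r/\nu$, part (i) and Stirling's formula give the lower bound
$$r^{-O(1)}\left(\frac{144\,r}{\nu(2\nu-2)\,e\pi^4}\right)^{r/\nu},$$
uniformly in $a$. As $e\pi^4/6<45$ and $e\pi^4/36<8$, this exceeds $B(r)$ for large $r$. (q.e.d.)

## B Proof of Lemma 2

We start with two general facts.

**Sampling** (the argument of [19]). Let $\psi_1(\vartheta,x),\dots,\psi_m(\vartheta,x)$ be real analytic and possibly vector-valued, with $x\in\mathbb R^{n_0}$ and $\vartheta$ in an open subset of $\mathbb R^p$. Suppose that they are linearly independent functions of $x$ for each $\vartheta$. If $T\ge p+m$, then for almost all inputs $x^1,\dots,x^T$ they remain independent on the sample, for all $\vartheta$ simultaneously.

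Indeed, consider the analytic set of tuples $(\vartheta,v,x^1,\dots,x^T)$ with $\|v\|=1$ and $\sum_iv_i\psi_i(\vartheta,x^\mu)=0$ for all $\mu$. Its fibres over $(\vartheta,v)$ have dimension at most $T(n_0-1)$. Its dimension is thus at most $p+m-1+T(n_0-1)<Tn_0$, and its projection to the inputs is a null set.

**Transversality.** Fix the inputs and the decay rates. Let $\mathcal U$ be an open subset of a linear subspace of $\Theta$ on which $\theta\mapsto(f(x^\mu;\theta))_\mu$ has injective Jacobian. Then, for almost all labels, the critical points of $L|_{\mathcal U}$ are nondegenerate.

Indeed, the derivative of $\nabla(L|_{\mathcal U})$ with respect to the labels is $-1/T$ times the transposed Jacobian. It is surjective, so the parametric Sard theorem applies.

The exceptional sets in the space of inputs, labels and $\lambda$ are $\sigma$-compact, hence measurable. By Fubini's theorem it suffices, here and in Appendix C, to argue for fixed $\lambda$.

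**Singular values.** For almost all inputs, the centred inputs span $\mathbb R^{n_0}$. The linear map from labels to $\Sigma$ is then onto, which gives the first claim of the lemma.

**Algebraic independence.** On $\Theta_r$ the network is a network of hidden width $r$, up to multiplying its weights and biases by invertible diagonal matrices. By the two facts above, it remains to prove the following. If all weight matrices of such a network have rank $r$, and a variation $\dot\theta$ gives $\dot f\equiv0$, then $\dot\theta=0$.

We use Ax's theorem [24]. If $y_1,\dots,y_m\in\tau\mathbb C[[\tau]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(\tau,y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m$ over $\mathbb C(\tau)$.

Restrict the input to a line $x=\tau v$ for which the entries of $W^{(1)}v$ are linearly independent over $\mathbb Q$. Almost every $v$ qualifies. Put
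$$u^{(k)}_i=\big(1+e^{-cz_i^{(k)}}\big)^{-1},\qquad \mathcal F_k=\mathbb C(\tau,u^{(1)},\dots,u^{(k)}).$$
Both $z_i^{(k)}$ and its variation $\dot z_i^{(k)}$ lie in $\mathcal F_{k-1}$.

We claim, for $k<d$, that the entries of $z^{(1)},\dots,z^{(k)}$ are linearly independent over $\mathbb Q$ modulo constants. By Ax's theorem, applied to the series $c(z-z(0))$, this claim implies that the entries of $u^{(1)},\dots,u^{(k)}$ are algebraically independent over $\mathbb C(\tau)$.

For $k=1$ the claim holds by the choice of $v$. Suppose it holds for $k-1$. Since $W^{(k)}$ is invertible, a nontrivial rational combination of the $z_i^{(k)}$ is a nonconstant polynomial in $u^{(k-1)}$ over $\mathcal F_{k-2}$. It therefore lies outside $\mathcal F_{k-2}$, which contains all earlier preactivations. This proves the claim.

**Injectivity.** Suppose that $\dot z^{(k+1)}=0$ for some $1\le k<d$, that is,
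$$\dot b^{(k+1)}+\sum_i\Big[\dot W^{(k+1)}_{:,i}\,g(z_i^{(k)})+W^{(k+1)}_{:,i}\,g'(z_i^{(k)})\,\dot z_i^{(k)}\Big]=0 .$$
We have $g=p_0+p_1u$ and $g'=p_0'+p_1'u+c\,p_1u(1-u)$. So this is a polynomial identity in $u^{(k)}$ over $\mathcal F_{k-1}$, and all its coefficients vanish. Note that $p_1(z_i^{(k)})\ne0$, since $z_i^{(k)}$ is nonconstant.

The coefficient of $(u_i^{(k)})^2$ gives $\dot z_i^{(k)}=0$, because $W^{(k+1)}_{:,i}\neq0$. The coefficient of $u_i^{(k)}$ then gives $\dot W^{(k+1)}_{:,i}=0$, and hence $\dot b^{(k+1)}=0$. Descending from $\dot z^{(d)}=0$, we reach $\dot z^{(1)}=0$ on almost every line through the origin. Thus $\dot\theta=0$. (q.e.d.)

## C Proof of Lemma 3

(i) For almost all inputs, the vectors $\tilde x^\mu$ span $\mathbb R^{n_0+1}$. Since $g'>0$, the matrix with rows $g'(w\cdot\tilde x^\mu)\tilde x^\mu$ has rank $n_0+1$ for every $w$. After centring, it still has $n_0$ independent columns.

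Fix a choice of $n_0$ columns, and consider the open set of $w$ for which they are independent. There, the map from $w$ and the labels to the corresponding $n_2\times n_0$ submatrix of $\Sigma(w)$ is a submersion. Matrices of rank less than $2n$ form finitely many manifolds, each of codimension at least
$$(n_2-2n+1)(n_0-2n+1)\ge3(n_0/3+1)>n_0+1 .$$
Since $w$ has only $n_0+1$ coordinates, the preimages of these manifolds project to a null set of labels.

(ii) **Types of critical points.** At a critical point,
$$\langle\rho\rangle=0,\qquad\lambda a_i=-\langle\rho\,g(w_i\cdot\tilde x)\rangle,\qquad\kappa w_i=-\langle(\rho\cdot a_i)\,g'(w_i\cdot\tilde x)\,\tilde x\rangle .$$
So a neuron with $a_i=0$ or with constant preactivation is zero, and $w_i=\pm w_j$ implies $a_i=\pm a_j$. After sign flips, the point consists of zero neurons and classes of equal neurons. The class representatives have $a_j\ne0$ and nonconstant preactivations $z_j=w_j\cdot\tilde x$ that are distinct up to sign.

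There are finitely many such patterns. Fix one, and let $\mathcal U$ be the set of all parameters with this pattern. It is open in the fixed subspace of a group of signed permutations. At a critical point in $\mathcal U$, the Hessian is therefore the direct sum of the Hessian of $L|_{\mathcal U}$ and forms of type (2).

**Linear independence.** On $\mathcal U$, the functions
$$1,\quad g(z_j),\quad g'(z_j)\tilde x_l,\qquad\text{together with}\qquad x_l,\quad g''(z_j)\tilde x_l\tilde x_{l'}\ \ (l\le l'),\tag{4}$$
are linearly independent.

To see this, restrict a nontrivial relation to a generic line through the origin. It must involve some $z_j$. Up to sign, $z_j=\alpha_j\tau+\beta_j$ with $\alpha_j>0$ and distinct pairs $(\alpha_j,\beta_j)$. Among the indices that occur, choose $j$ with the largest $\alpha_j$.

For each odd prime $p$, the point $\tau=(-\beta_j+\mathrm i\pi p/2)/\alpha_j$ is a pole of $g(z_j)$, $g'(z_j)$ and $g''(z_j)$, of order 1, 2 and 3 respectively. Another index with the same slope shares none of these poles. An index $j'$ with a smaller slope shares one only if $p\alpha_{j'}/\alpha_j$ is an integer, which holds for at most one prime. Thus the polynomial coefficient of the highest derivative that occurs for $j$ has infinitely many zeros, a contradiction.

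The number of functions in (4) plus the number of parameters in the $w_j$ is at most
$$(n+1)(n_0+1)+n(n_0+2)(n_0+3)/2\le T .$$
By the sampling fact, for almost all inputs the functions (4) stay independent on the sample throughout $\mathcal U$. In particular, the Jacobian is injective on $\mathcal U$. By transversality, the critical points of $L|_{\mathcal U}$ are nondegenerate for almost all labels.

**The forms (2).** Consider the pairs consisting of a point $\theta\in\mathcal U$ and labels for which $\theta$ is critical. They form an affine bundle over $\mathcal U$ of total dimension $Tn_2$. On each fibre, $\det Q$ is a polynomial in the labels.

Criticality constrains only the averages of $\rho$ against the first three families in (4). The averages against the last two families can be chosen freely. For a nonzero neuron, we can thus give the last term of (2) any symmetric matrix without changing the other terms. For a zero neuron, we can arrange $\langle\rho x^\top\rangle=0$. In both cases $Q$ is positive definite somewhere on the fibre.

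Hence $\{\det Q=0\}$ is a null set in each fibre, and so in the bundle. The bundle and the space of labels have the same dimension, so the image of this set among the labels is null as well. (q.e.d.)
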